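# Bandwidth as Noise: A Short Proof that Graph Dirichlet Energy Orients Non-Injective Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Daniušis's theorem that the Graph Dirichlet Energy Causal Inference (GDECI) rule finds the causal direction of a non-injective mechanism at small noise and small bandwidth. The original proof splits the population score into a weighted conditional variance and a Dirichlet form, and estimates each part. We show that the whole score is a weighted conditional variance, provided that the candidate cause is observed with Gaussian noise. At bandwidth $\sigma$, removing the weight changes the score by at most $\sigma/4$, whatever the copula. The bandwidth thus becomes a second noise level. Independent noise cannot help to predict the cause, and the error of predicting the effect vanishes with the two noise levels. These two facts give both the conditional-variance assertions of the theorem and the ordering of the scores. We prove every assertion, including almost sure consistency of the rank-based rule, without any estimate of a Dirichlet form.

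## 1 Introduction

A joint distribution of two variables is compatible with a causal model in either direction, so orienting the pair requires a structural assumption [2]. One such assumption is the post-nonlinear model $Y=h(f(X)+N)$, in which the noise $N$ is independent of the cause $X$ [3].

Several methods orient a pair by comparing prediction errors. Blöbaum et al. [4] justify this for invertible mechanisms with small noise, and remark that a non-invertible mechanism should widen the gap, since it destroys information about the cause. On the rank scale, the comparison is that of Sungur's directional dependence measures [5]. Zeng et al. [6, Lemmas 1 and 2] recently obtained the small-noise asymmetry of these measures when the cause has a density and the mechanism has two smooth branches with a common range.

GDECI, introduced by Daniušis [1], avoids regression by averaging squared rank differences with Gaussian kernel weights. Kernel averages of squared differences are also used to estimate residual variances [7]. The main theorem of [1] states that GDECI selects the causal direction for Borel non-injective mechanisms whenever the noise level and the bandwidth lie in a small rectangle. The only proof we know is the original one. It first compares the two conditional variances. It then passes to positive bandwidth through three lemmas, which control the degree weights and the Dirichlet form of a regression function that varies with the noise level.

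In this paper, we merge these two stages by treating the bandwidth as noise. The ingredients have precedents. Koistinen and Holmström [8] connect kernel regression with noisy inputs. Writing a Gaussian kernel as a convolution of two narrower ones is standard in information-theoretic learning [9]. Bounding a prediction error by a fixed continuous predictor is the usual argument for its upper semicontinuity; see Wu and Verdú [10] and, for related continuity results, [11]. We contribute the following.

- **A representation of the score.** The population GDECI score is, up to an error of $\sigma/4$, the least squared error of predicting one rank from a noisy copy of the other.
- **A simpler proof.** With this representation, the zero-bandwidth and positive-bandwidth parts of [1, Theorem 1] follow from the same two estimates. No result of [1] is assumed.

Section 2 recalls the criterion, and Section 3 states the results and compares the two proofs. Sections 4 and 5 contain the limitations and the conclusion. The proofs are in Appendices A and B.

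## 2 Method

Suppose that the distribution functions $F_X$ and $F_Y$ are continuous. Then $U=F_X(X)$ and $V=F_Y(Y)$ are uniform on $[0,1]$. From an i.i.d. sample $(X_i,Y_i)_{i=1}^n$, form the normalized ranks $\hat U_i=\operatorname{rank}(X_i)/(n+1)$ and $\hat V_i=\operatorname{rank}(Y_i)/(n+1)$. The rank-based score of [1] at bandwidth $\sigma>0$ is

$$
\Delta_n(U\to V)=\frac{\sum_{i,j}k_\sigma(\hat U_i,\hat U_j)(\hat V_i-\hat V_j)^2}{2\sum_{i,j}k_\sigma(\hat U_i,\hat U_j)},
\qquad k_\sigma(u,t)=e^{-(u-t)^2/(2\sigma^2)}.
\tag{1}
$$

All scores for $V\to U$ are defined by exchanging the variables. The rule selects $X\to Y$ when $\Delta_n(U\to V)<\Delta_n(V\to U)$.

**Population score.** Let $(U',V')$ be an independent copy of $(U,V)$. Put $r(U)=\mathbb E[V\mid U]$, $\nu(U)=\operatorname{Var}(V\mid U)$ and $\mu_\sigma=\mathbb E\,k_\sigma(U,U')$. The definition in [1] is

$$
Q_\sigma(U\to V)=\mathbb E[w_\sigma(U)\nu(U)]+\mathcal D_\sigma[r]/\mu_\sigma,
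$$

with degree weights $w_\sigma(u)=\mathbb E\,k_\sigma(u,U')/\mu_\sigma$ and Dirichlet form $\mathcal D_\sigma[r]=\frac12\mathbb E[k_\sigma(U,U')(r(U)-r(U'))^2]$. Given $(U,U')$, the difference $V-V'$ has mean $r(U)-r(U')$ and variance $\nu(U)+\nu(U')$. Hence, as also computed in [1],

$$
Q_\sigma(U\to V)=\frac{\mathbb E[k_\sigma(U,U')(V-V')^2]}{2\,\mathbb E\,k_\sigma(U,U')}.
\tag{2}
$$

We use only this form.

**Prediction error.** For bounded $W$, the quantity $\mathbb E\operatorname{Var}(W\mid S)$ is the minimum of $\mathbb E(W-g(S))^2$ over Borel functions $g$. In particular, it cannot decrease when $S$ is replaced by a Borel function of $S$.

## 3 Theoretical analysis

This section contains the two statements, which are proved in the appendices. From now on, $Z$ is a centred Gaussian variable of variance $1/2$, independent of all variables of the model.

**Proposition 1 (Bandwidth as noise).** *Let $U$ and $V$ be uniform on $[0,1]$, with any joint law. For $\sigma>0$, let $p$ be the density of $S=U+\sigma Z$. Then*

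$$
Q_\sigma(U\to V)=\frac{\mathbb E[p(S)\operatorname{Var}(V\mid S)]}{\mathbb E\,p(S)},
\tag{3}
$$

*and*

$$
\bigl|Q_\sigma(U\to V)-\mathbb E\operatorname{Var}(V\mid U+\sigma Z)\bigr|\le\sigma/4.
\tag{4}
$$

The weight $p$ is a smoothed indicator of $[0,1]$, which explains why it can be removed at a cost of order $\sigma$. The bound (4) does not depend on the joint law. It therefore applies in both directions and at every noise level of the following model.

**Theorem 1 (Non-injective mechanisms; Daniušis [1]).** *Consider*

$$
Y_\tau=h(f(X)+\tau N),\qquad\tau\ge0,
$$

*with independent real random variables $X$ and $N$, a Borel function $f:\mathbb R\to\mathbb R$, and a continuous, strictly increasing $h:\mathbb R\to\mathbb R$. Suppose that $X$ and $Y_0$ have continuous distributions, and that $f$ fails to be injective on every Borel set $A$ with $P(X\in A)=1$. With $U=F_X(X)$, $V_\tau=F_{Y_\tau}(Y_\tau)$ and $\gamma=\mathbb E\operatorname{Var}(U\mid Y_0)$, the following hold.*

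*(i) $\gamma>0$.*

*(ii) $\mathbb E\operatorname{Var}(U\mid V_\tau)\ge\gamma$ for all $\tau\ge0$.*

*(iii) $\mathbb E\operatorname{Var}(V_\tau\mid U)\to0$ as $\tau\downarrow0$.*

*(iv) There are $\tau_0,\beta_0>0$ such that $Q_\sigma(U\to V_\tau)<Q_\sigma(V_\tau\to U)$ whenever $0<\tau<\tau_0$ and $0<\sigma<\beta_0$.*

*(v) For each $(\tau,\sigma)$ as in (iv), with probability one the rank-based rule selects $X\to Y_\tau$ for all large $n$.*

The statement in [1] also assumes that $N$ has a continuous distribution. We do not need this.

**Relation to the original proof.** Our proof of (ii)–(iv) consists of Proposition 1 and the two estimates

$$
\mathbb E\operatorname{Var}(U\mid V_\tau+\sigma Z)\ge\gamma\qquad\text{for all }\tau,\sigma\ge0,
\tag{5}
$$

$$
\mathbb E\operatorname{Var}(V_\tau\mid U+\sigma Z)\to0\qquad\text{as }(\tau,\sigma)\to(0,0)\text{ in }[0,\infty)^2.
\tag{6}
$$

At $\sigma=0$ they are (ii) and (iii), and at $\sigma>0$ they give (iv). In [1], the step from (ii) and (iii) to (iv) is a further argument with four ingredients:

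- two-sided pointwise bounds on the degree weights (Lemma 1(i) there);
- the limit $\mathcal D_\sigma[g]/\mu_\sigma\to0$ for every $g\in L^2[0,1]$ (Lemma 2);
- perturbation inequalities for $\mathcal D_\sigma$ (Lemma 3);
- $L^2$ convergence of the forward regression functions as $\tau\downarrow0$, which makes the Dirichlet estimate uniform in $\tau$.

Proposition 1 replaces all four. It also bounds the reverse score below by $\gamma-\sigma/4$, which at small bandwidth improves the bound $\gamma/4$ in [1]. For (v), we use the ordinary strong law in place of the strong law for $V$-statistics. The short argument for (i), and the use of independence in (5), follow [1].

## 4 Limitations

The identity (3) uses the fact that the Gaussian kernel of GDECI is, up to a constant, the convolution of a symmetric density with itself. It is not claimed for arbitrary kernels. The error in (4) is of order $\sigma$, so (4) does not give the first-order expansion for monotone location–scale mechanisms in [1, Proposition 2]. That is a separate result, which we do not treat. As in [1], the thresholds depend on the model, and the sample size tends to infinity at fixed bandwidth.

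## 5 Conclusion

The two terms of the population GDECI score add up to one weighted conditional variance, given a noisy observation of the candidate cause. The score ordering for non-injective mechanisms then follows by conditioning on more variables in the reverse direction and by dominated convergence in the causal direction.

## 6 AI Use Statement

This paper, including its proofs, was written by the AI system Claude. The proofs have not been checked by a proof assistant.

# Supplementary Materials

## A Bandwidth as noise

**Proof of Proposition 1.** Write $Q=Q_\sigma(U\to V)$, and let $q$ be the density of $\sigma Z$.

*Proof of (3).* Variances add under convolution, so

$$
k_\sigma(u,t)=\sigma\sqrt{2\pi}\int_{\mathbb R}q(s-u)\,q(s-t)\,ds.
$$

Given $(U,V)$, the variable $S$ has density $q(s-U)$. By Bayes' rule, $\mathbb E[q(s-U)V^j]=p(s)\,\mathbb E[V^j\mid S=s]$ for $j=0,1,2$. Since the two copies are independent, expanding the square gives

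$$
\begin{aligned}
\mathbb E[q(s-U)\,q(s-U')(V-V')^2]&=2p(s)^2\operatorname{Var}(V\mid S=s),\\
\mathbb E[q(s-U)\,q(s-U')]&=p(s)^2.
\end{aligned}
$$

Integrate both lines over $s$, using Tonelli's theorem, and substitute into (2). This is (3).

*Proof of (4).* As $U$ is uniform, $p(s)=P(s-\sigma Z\in[0,1])\le1$. Let $Z'$ be a further independent copy of $Z$, so that $G=Z-Z'$ is standard normal and independent of $U$. Then

$$
\mathbb E[1-p(S)]=P(U+\sigma G\notin[0,1])\le\sigma\,\mathbb E|G|\le\sigma.
$$

The variance $\operatorname{Var}(V\mid S)$ lies in $[0,\frac14]$, and by (3) so does $Q$. Thus $R=Q-\operatorname{Var}(V\mid S)$ satisfies $|R|\le\frac14$, while (3) says that $\mathbb E[p(S)R]=0$. Hence $|\mathbb ER|=|\mathbb E[(1-p(S))R]|\le\sigma/4$. ∎

## B Non-injective mechanisms

**Proof of Theorem 1.**

*Marginals.* Since $Y_0$ has no atoms, neither has $f(X)$. Conditioning on $N$ shows the same for $f(X)+\tau N$, and hence for $Y_\tau$, because $h$ is injective. So $U$ and all $V_\tau$ are uniform. The quantile function satisfies $F_X^{-1}(U)\le X$, and the two sides have the same law, so $X=F_X^{-1}(U)$ a.s.

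*Proof of (i).* If $\gamma=0$, then $U$ is a.s. a Borel function of $Y_0=h(f(X))$. Hence $X=\Psi(f(X))$ a.s. for some Borel $\Psi$. But then $f$ is injective on the Borel set $\{x:\Psi(f(x))=x\}$, which contains $X$ a.s. This contradicts the hypothesis.

*Proof of (5).* Since $f(X)=h^{-1}(Y_0)$, the variable $V_\tau+\sigma Z$ is a Borel function of $(Y_0,N,Z)$. Moreover, $(N,Z)$ is independent of $(U,Y_0)$. Therefore

$$
\mathbb E\operatorname{Var}(U\mid V_\tau+\sigma Z)\ge\mathbb E\operatorname{Var}(U\mid Y_0,N,Z)=\gamma.
$$

*Proof of (6).* As $\tau\to0$, we have $Y_\tau\to Y_0$ pointwise, and hence in law. Distribution functions that converge to a continuous distribution function converge uniformly (Pólya's theorem), so

$$
|V_\tau-V_0|\le\|F_{Y_\tau}-F_{Y_0}\|_\infty+|F_{Y_0}(Y_\tau)-F_{Y_0}(Y_0)|\to0.
$$

The variable $V_0$ is a bounded Borel function of $X$, and thus a.s. of $U$. Continuous functions are dense in $L^2[0,1]$, so for any $\varepsilon>0$ there is a bounded continuous $g:\mathbb R\to\mathbb R$ with $\mathbb E(V_0-g(U))^2<\varepsilon$. By dominated convergence, as $(\tau,\sigma)\to(0,0)$,

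$$
\mathbb E\operatorname{Var}(V_\tau\mid U+\sigma Z)\le\mathbb E\bigl(V_\tau-g(U+\sigma Z)\bigr)^2\longrightarrow\mathbb E\bigl(V_0-g(U)\bigr)^2<\varepsilon.
$$

*Proof of (ii)–(iv).* Setting $\sigma=0$ in (5) and (6) gives (ii) and (iii). Combining (5) and (6) with (4) gives

$$
Q_\sigma(V_\tau\to U)\ge\gamma-\sigma/4,
\qquad
Q_\sigma(U\to V_\tau)\to0\quad\text{as }(\tau,\sigma)\to(0,0).
$$

Since $\gamma>0$, this proves (iv).

*Proof of (v).* Fix $(\tau,\sigma)$ as in (iv), and write $Y=Y_\tau$ and $V=V_\tau$. Almost surely there are no ties, and by the Glivenko–Cantelli theorem $\hat U_i-F_X(X_i)$ and $\hat V_i-F_Y(Y_i)$ tend to zero uniformly in $i\le n$. The strong law of large numbers then shows that, almost surely,

$$
\frac1n\sum_i\hat U_i^a\hat V_i^b\to\mathbb E[U^aV^b]\qquad\text{for all integers }a,b\ge0.
$$

On this event, multiplying two such limits gives

$$
\frac1{n^2}\sum_{i,j}H(\hat U_i,\hat V_i,\hat U_j,\hat V_j)\to\mathbb E\,H(U,V,U',V')
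$$

for every monomial $H$. By linearity and the Weierstrass approximation theorem, the same holds for every continuous $H$ on $[0,1]^4$. Apply this to the numerator and denominator of (1). By (2), $\Delta_n\to Q_\sigma$ in both directions, so the strict inequality in (iv) holds for the sample scores once $n$ is large enough. ∎
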